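# Exact Prices of Fairness for the Two-Agent Fair Subset Sum Problem, with Extensions to $k$ Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fair Subset Sum Problem, $k$ agents use a resource of capacity one through indivisible items of weight at most $\alpha$. Nicosia, Pacifici and Pferschy bounded the Price of Fairness of this problem for two agents under maximin, Kalai-Smorodinsky and proportional fairness. Their bounds leave gaps for $\alpha<1/2$ if the agents own separate items, and for $\alpha<1/3$ if the items are shared. We close all of these gaps.

For two agents with separate items and $\alpha\le1/2$, the maximin price is exactly $\alpha$. The Kalai-Smorodinsky price equals $\alpha$ for $\alpha\le1/9$, and the proportional price (over instances that have a proportional fair solution) equals $\alpha$ for $\alpha\le1/8$. Between these thresholds and $1/2$ we give explicit piecewise formulas.

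We also determine the maximin and Kalai-Smorodinsky prices for every $k\ge3$ and every $\alpha$, for both separate and shared items. For proportional fairness with separate items and $k\ge3$, we obtain the exact price when $\alpha\le1/2$. For fixed $\alpha\in(1/2,1)$ we obtain it only up to an additive $O(1/k)$.

## 1 Introduction

When a budget, a channel or a storage space is divided among several parties, the division that uses the resource best may leave some of them with almost nothing. A decision maker who insists on a fair division has to accept some waste. The *Price of Fairness* (PoF) is the largest fraction of the optimal total utility that can be lost in this way.

We study this quantity for the *Fair Subset Sum Problem* (FSSP) of Nicosia, Pacifici and Pferschy [11]. Indivisible items are packed into a common capacity, and the utility of an agent is the weight packed on its behalf. The items are either owned by individual agents or available to all of them. Since very heavy items can make fairness arbitrarily wasteful, the price is measured as a function of an upper bound $\alpha$ on the weights.

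The main theorems of [11] give this function for two agents and large $\alpha$. For smaller $\alpha$ they place it between a step function and $\alpha$. We determine the function in all the remaining two-agent cases. With separate items, the three fairness criteria have identical bounds in [11] for $\alpha<1/2$, but their prices turn out to be three different functions. We then treat any number of agents. Here the answer is exact except for proportional fairness with separate items and $1/2<\alpha<1$.

### 1.1 Related literature

The Price of Fairness goes back to Caragiannis et al. [6] and to Bertsimas et al. [4]. The latter consider compact convex utility sets, and Cao et al. [5] make their bounds tight. These results do not apply to FSSP, whose utility sets are finite. For indivisible goods without a common capacity, see Bei et al. [3] and Barman et al. [2]. Agnetis et al. [1] study the same question in two-agent scheduling.

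Cardi et al. [7] consider a common budget spent on indivisible demands of bounded size, and bound the share that can be guaranteed to the least funded agent. Their follow-up [8], whose full text we have not been able to consult, concerns the trade-off between efficiency and exact or relaxed fairness in that model.

The closest work is [11]. We take from it the model, the parameter $\alpha$, Lemma 1, and the use of very light items to block an efficient packing. We are not aware of an earlier improvement of its bounds.

Section 2 gives the definitions and summarizes the results. Section 3 describes Pareto efficient solutions with a large loss. Section 4 derives the prices, first for separate and then for shared items, and Section 5 concludes.

## 2 Notation and problem statement

There are $k\ge2$ agents and a finite set of feasible solutions. Agent $j$ has utility $u_j(x)$ in solution $x$, and $\hat u_j=\max_x u_j(x)$. Put $U(x)=\sum_j u_j(x)$. A *system optimum* $x^*$ maximizes $U$, and $U^*=U(x^*)$. We use the following criteria.

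- A *maximin* (MM) solution is a Pareto efficient solution that maximizes $\min_j u_j(x)$.
- A *Kalai-Smorodinsky* (KS) solution [9] is a Pareto efficient solution that maximizes $\min_j u_j(x)/\hat u_j$.
- A *proportional fair* (PF) solution [10] has positive utilities and satisfies
$$\sum_{j=1}^k \frac{u_j(y)}{u_j(x)}\le k\qquad\text{for all feasible }y. \tag{1}$$
Such a solution need not exist. If it does, it is Pareto efficient.

A *leximin* (LEX) solution lexicographically maximizes the vector of utilities sorted in nondecreasing order. It is a maximin solution, and for $k=2$ the two notions coincide.

The *loss* of a solution is $\ell(x)=1-U(x)/U^*$.

### 2.1 The Fair Subset Sum Problem

An instance has finitely many items with weights in $(0,\alpha]$, where $\alpha\le1$. With *separate items*, each item is accessible only to its owner, and each agent owns at least one item. With *shared items*, all items are accessible to all agents. A solution gives the agents disjoint bundles of accessible items with total weight at most $1$. These items are *packed*, and $u_j(x)$ is the weight of the bundle of agent $j$.

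For a criterion $F$, let $\mathrm{PoF}_F(\alpha)$ be the supremum of $\ell(x)$ over all instances and all their $F$-fair solutions $x$. It is nondecreasing in $\alpha$. Throughout the paper,
$$r=\lfloor1/\alpha\rfloor,\qquad \beta=1-r\alpha\in[0,\alpha).$$

### 2.2 Summary of results

**Separate items, two agents.** The prices for $\alpha\ge1/2$ are determined in [11]. For $\alpha\le1/2$, that paper shows for all three criteria that
$$\frac1{\lceil1/\alpha\rceil}\le \mathrm{PoF}(\alpha)\le\alpha. \tag{2}$$
In this range we prove $\mathrm{PoF}_{MM}(\alpha)=\alpha$ and the values in Table 1, where
$$g_d=\frac{\alpha-\beta/d}{1-\beta/d},\qquad \psi(w)=3w-\sqrt{2w-7w^2}.$$

*Table 1. Two agents, separate items, $\alpha\le1/2$ (Theorem 7).*

| $r$ | $\mathrm{PoF}_{KS}(\alpha)$ | $\mathrm{PoF}_{PF}(\alpha)$ |
|---|---|---|
| $2,3,4$ | $\max\{\frac1{r+1},\,g_r\}$ | $\max\{\frac1{r+1},\,g_{r-1}\}$ |
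| $5$ | $\max\{\min\{\alpha,\frac3{17}\},\,g_5\}$ | $\max\{\frac16,\,\psi(\min\{\alpha,\frac2{11}\}),\,g_4\}$ |
| $6$ | $\max\{\min\{\alpha,\frac2{13}\},\,g_6\}$ | $\max\{\min\{\alpha,\frac3{19}\},\,g_5\}$ |
| $7$ | $\max\{\min\{\alpha,\frac5{37}\},\,g_7\}$ | $\max\{\min\{\alpha,\frac4{29}\},\,g_6\}$ |
| $8$ | $\max\{\min\{\alpha,\frac3{25}\},\,g_8\}$ | $\alpha$ |
| $\ge9$ | $\alpha$ | $\alpha$ |

For instance, at $\alpha=9/20$ the MM, KS and PF prices are $9/20>8/19>7/18$. At $\alpha=0.122$ the KS price is $0.12$, which is smaller than the PF price.

**Separate items, $k\ge3$.** The MM and KS prices equal $\alpha$ for every $\alpha$, and the PF price equals $\alpha$ for $\alpha\le1/2$. For fixed $\alpha\in(1/2,1)$ the PF price is $\alpha-2\sqrt{\alpha(1-\alpha)/k}+O(1/k)$ (Theorem 10).

**Shared items.** As shown in [11], KS and MM solutions coincide here, and PF solutions have no loss. The maximin price is determined there for $k=2$ and $\alpha\ge1/3$. Table 2 gives it for all $k\ge2$ and all $\alpha$. In the table, $q\in\{0,\dots,k-1\}$ is defined by the condition that $k$ divides $r+q$.

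*Table 2. Shared items (Theorem 12).*

| Case | $\mathrm{PoF}_{MM}(\alpha)=\mathrm{PoF}_{KS}(\alpha)$ | $\mathrm{PoF}_{LEX}(\alpha)$ |
|---|---|---|
| $q=0$ | $\frac1{r+1}$ | $\frac1{r+1}$ |
| $q=1,\ k=2$ | $\max\{\frac1{r+2},\,\alpha-\beta\}$ | $\max\{\frac1{r+2},\,\alpha-\beta\}$ |
| $q=1,\ k\ge3$ | $\max\{\frac1{r+2},\,\frac{\alpha-\beta}{1-\beta/2}\}$ | $\max\{\frac1{r+2},\,\alpha-\beta\}$ |
| $q\ge2$ | $\max\{\frac1{r+1},\,\alpha-\frac{\beta}{\min\{k-1,\,2q-1\}}\}$ | $\max\{\frac1{r+1},\,\alpha-\frac\beta q\}$ |

## 3 General results

This section applies to both item models and to every $k$. For a solution $x$ write
$$s=1-U(x),\qquad \tau=\alpha-s,$$
so that
$$U(x)=1-\alpha+\tau=(r-1)\alpha+\beta+\tau. \tag{3}$$
An item is *large* if its weight exceeds $s$, and *small* otherwise.

**Lemma 1** ([11]). *If $x$ is Pareto efficient and $\ell(x)>0$, then some item is unpacked, every unpacked item is large, and $\ell(x)\le s<\alpha$.*

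*Proof.* Since $x$ is not optimal, some item is unpacked. An unpacked small item could be added to $x$. Finally, $U^*\le1$ gives $\ell(x)\le s$. ∎

When the loss exceeds $\alpha/2$, exchanging items gives more information.

**Lemma 2.** *Let $x$ be Pareto efficient with $\ell(x)>\alpha/2$, and let agent $j$ have access to an unpacked item of weight $w$. Then:*

1. *the small items in the bundle of $j$ weigh less than $w-s\le\tau$ in total;*
2. *every large item in the bundle of $j$ weighs at least $w$.*

*Proof.* Suppose the first claim fails. Take an inclusion-minimal set of small items of $j$ with weight at least $w-s>0$. By minimality it weighs less than $(w-s)+s=w$. Replacing it by the unpacked item raises $u_j$ by an amount in $(0,s]$, which contradicts Pareto efficiency.

If $j$ holds a large item of weight $v<w$, then $0<w-v<\alpha-s<s$. Exchanging the two items gives the same contradiction. ∎

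## 4 Price of Fairness for the fair subset sum problem

In each setting we first give the lower bound instances and then prove the matching upper bounds. The number $\varepsilon>0$ is always sufficiently small in terms of the other parameters.

### 4.1 Separate item sets: two agents

Let $\alpha\le1/2$, so that $r\ge2$. The agents are $A$ and $B$, with utilities $a(\cdot)$ and $b(\cdot)$ and maximum utilities $\hat a$ and $\hat b$. The lower bound in (2) is $\alpha$ if $\beta=0$, and $1/(r+1)$ otherwise. In the examples we may therefore assume $\beta>0$.

All examples with separate items have the same form. Agent $A$ owns some *copies* of one item, and the solution $x$ consists of $n$ copies together with all other items of the instance. A solution with at most $n$ copies gives nobody more than $x$ does. To show that $x$ is fair, it is thus enough to examine solutions with more than $n$ copies. For MM and KS we show that these have a strictly smaller objective value, so the lower bounds do not depend on tie-breaking. We write $b=b(x)$.

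**Example 3.** Agent $A$ owns $r$ copies of weight $\alpha$, agent $B$ owns items of weights $\beta$ and $\varepsilon$, and $n=r-1$. The minimum utility in $x$ is $\beta+\varepsilon$. A solution with $r$ copies gives $B$ at most $\beta$, so $x$ is the maximin solution. Since $U^*=1$ and $U(x)=1-\alpha+\varepsilon$, we get $\mathrm{PoF}_{MM}(\alpha)\ge\alpha$.

**Example 4.** Let $d\in\{r-1,r\}$ and $b=\beta+\varepsilon$. Agent $A$ owns $r$ copies of weight $\alpha$, agent $B$ owns $d$ items of weight $b/d$, and $n=r-1$. Every solution $y$ with $r$ copies has $b(y)/b\le1-1/d$.

If $d=r-1$, the sum in (1) is at most $\frac r{r-1}+\frac{r-2}{r-1}=2$, so $x$ is proportional fair. If $d=r$, give $A$ one more item, of weight $\varepsilon$. The KS objective of $x$ then exceeds $1-1/r$, so $x$ is the KS solution.

As $\varepsilon\to0$, we have $U(x)\to1-\alpha$ and $U^*\ge r\alpha+(1-1/d)b\to1-\beta/d$. Hence $\mathrm{PoF}_{KS}(\alpha)\ge g_r$ and $\mathrm{PoF}_{PF}(\alpha)\ge g_{r-1}$.

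In the next two examples the efficient packing has two more copies than the fair one. Put
$$\kappa_r=\frac{r-2}{r^2-2r+2}\quad(r\ge2),\qquad \pi_r=\frac{r-3}{r^2-3r+1}\quad(r\ge4).$$

**Example 5.** Let $r\ge5$ and $\frac1{r+1}<w<\alpha$, and write $1/w=r+z$ with $0<z<1$. For $c\in\{1,2\}$ put
$$m=r+1-c,\qquad \gamma=\frac{1-mw}{c}=\frac{c-1+z}{c}\,w<w.$$
Agent $A$ owns $m$ copies of weight $w$. Agent $B$ owns one item of weight $w+\varepsilon$ and $c$ items of weight $\gamma$, so $b=(c+z)w+\varepsilon$. With $n=m-2$ we have $U(x)=1-w+\varepsilon$ and $U^*=1$.

A solution with $m-1$ copies omits an item of $B$, and so gives $B$ at most $b-\gamma$. A solution with $m$ copies gives $B$ at most $b-w-\varepsilon$. Thus $x$ is the KS solution if $\gamma/b>2/m$. It is proportional fair if $\gamma/b\ge1/(m-2)$ and $(w+\varepsilon)/b\ge2/(m-2)$. For small $\varepsilon$ the following conditions suffice.

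| | KS | PF |
|---|---|---|
| $c=1$ | $z>\frac2{r-2}$ | $\frac1{r-3}<z\le\frac{r-4}2$ |
| $c=2$ | $(r-5)(1+z)>4$ | $(r-5)(1+z)>2$ and $z\le\frac{r-7}2$ |

The inequality $z>2/(r-2)$ means $w<\kappa_r$, and $z>1/(r-3)$ means $w<\pi_r$. Letting $w$ increase, the case $c=1$ gives
$$\mathrm{PoF}_{KS}(\alpha)\ge\min\{\alpha,\kappa_r\}\quad(r\ge5),\qquad \mathrm{PoF}_{PF}(\alpha)\ge\min\{\alpha,\pi_r\}\quad(r\ge6).$$
For $r\ge9$ the KS condition with $c=2$ holds for every $z$, so $\mathrm{PoF}_{KS}(\alpha)\ge\alpha$. For $r\ge8$ the PF condition holds with $c=2$ if $z\le1/2$ and with $c=1$ otherwise, so $\mathrm{PoF}_{PF}(\alpha)\ge\alpha$.

**Example 6.** Let $r=5$ and $1/6<w<\min\{\alpha,2/11\}$. The number $t_0=w-\psi(w)$ lies in $(0,w)$ and satisfies
$$(w+t_0)(3w+t_0)=2w(1-4w). \tag{4}$$
Choose $0<t<t_0$ and put $a=3w+t$, $b=1-4w+\varepsilon$ and $\gamma=bw/a$. By (4), $2\gamma>w+t+\varepsilon$ for small $\varepsilon$. Hence $\gamma'=b-2\gamma=b(w+t)/a$ satisfies
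$$\gamma\le\gamma'<1-5w-t<w.$$

Agent $A$ owns five copies of weight $w$ and an item of weight $t$. Agent $B$ owns items of weights $\gamma,\gamma,\gamma'$, and $n=3$. For $j\in\{1,2\}$, a solution with $3+j$ copies omits weight more than $(j-1)w$ from $B$, hence at least $j$ items. Its sum in (1) is at most $(a+jw)/a+(b-j\gamma)/b=2$. So $x$ is proportional fair.

As $t\to t_0$ and $\varepsilon\to0$, we have $U(x)\to1-\psi(w)$ and $U^*\ge5w+t+\gamma'\to1$. Therefore $\mathrm{PoF}_{PF}(\alpha)\ge\psi(\min\{\alpha,2/11\})$.

Together with (2), these examples contain all the worst cases.

**Theorem 7.** *For FSSP with two agents, separate items and $\alpha\le1/2$, we have $\mathrm{PoF}_{MM}(\alpha)=\alpha$ and*
$$\mathrm{PoF}_{KS}(\alpha)=\begin{cases}\max\{\frac1{r+1},\,g_r,\,\min\{\alpha,\kappa_r\}\}&\text{if } r\le8,\\ \alpha&\text{if } r\ge9,\end{cases}$$
$$\mathrm{PoF}_{PF}(\alpha)=\begin{cases}\max\{\frac1{r+1},\,g_{r-1},\,\lambda_r\}&\text{if } r\le7,\\ \alpha&\text{if } r\ge8.\end{cases}$$
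*Here $\lambda_r=0$ for $r\le4$, $\lambda_5=\psi(\min\{\alpha,2/11\})$, and $\lambda_r=\min\{\alpha,\pi_r\}$ for $r=6,7$.*

*Proof.* The lower bounds follow from (2) and Examples 3–6, since $\kappa_r\le1/(r+1)$ for $r\le4$. Lemma 1 gives the upper bound $\alpha$.

It remains to consider a KS solution $x$ with $r\le8$, in which case we put $d=r$, or a PF solution $x$ with $r\le7$, in which case we put $d=r-1$. Assume
$$\ell(x)>\max\{1/(r+1),\,g_d\}.$$
We must show that $\ell(x)\le\kappa_r$ for KS and $\ell(x)\le\lambda_r$ for PF. Lemma 2 applies because $1/(r+1)\ge\alpha/2$.

Write $a=a(x)$, $b=b(x)$, $a^*=a(x^*)$ and $G=U^*-U(x)$. The assumption is equivalent to
$$\frac G{U(x)}>\max\Big\{\frac1r,\ \frac{\alpha-\beta/d}{1-\alpha}\Big\}. \tag{5}$$
Since $U(x)=1-\alpha+\tau$ with $\tau>0$, it follows that $G>\alpha-\beta/d$, that is, $U^*>1+\tau-\beta/d$. Using $U^*\le1$, we record
$$G>\alpha-\beta/d,\qquad U^*>r\alpha+\tau,\qquad \tau<\beta/d. \tag{6}$$
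Also, $s>1/(r+1)$ means $(r+1)\tau<\alpha-\beta$. Adding $(r-1)\tau<\beta$ gives
$$2r\tau<\alpha. \tag{7}$$

*Step 1: the form of $x$.* Since $s>1/(r+1)$ and $U(x)=1-s$, the solution $x$ contains at most $r-1$ large items. If both agents had unpacked items, Lemma 2 would give $U(x)<(r-1)\alpha+2\tau$. By (3) this means $\tau>\beta$, contrary to (6). So we may assume that all items of $B$ are packed. Then $b=\hat b$, agent $A$ has an unpacked item, and $a^*>a$.

Let $x$ contain $n$ large items of $A$, and let $x^*$ contain $m$ of them. By Lemmas 1 and 2, $x$ contains the $n$ heaviest ones and all small items of $A$. The latter have total weight $t<\tau$. Consequently
$$n+1\le m\le r,\qquad a<n\alpha+\tau,\qquad a^*-a\le(m-n)\alpha.$$

Let $W_i$ be the total weight of the $i$ lightest large items of $A$. By (7),
$$W_{n+1}-a>(n+1)(\alpha-\tau)-n\alpha-\tau=\alpha-(n+2)\tau>0.$$
Pareto efficiency therefore forces $\eta:=W_{n+1}+b-1>0$. Since $a+b=1-s$ and $W_{n+1}\le a-t+\alpha$, we obtain
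$$W_{n+1}=a+s+\eta,\qquad t+\eta\le\tau,\qquad b-\eta=1-W_{n+1}\ge(r-n-1)\alpha+\beta. \tag{8}$$

For every solution $y$ with $a(y)>a$, fairness of $x$ gives
$$b-b(y)\ge b\Big(1-\frac a{\hat a}\Big)\ \ \text{(KS)},\qquad b-b(y)\ge b\,\frac{a(y)-a}a\ \ \text{(PF)}. \tag{9}$$
For KS this holds because the objective value of $x$ is $a/\hat a$, and for PF it is (1). Taking $y=x^*$ and using $\hat a\ge a^*$, we get
$$0<G\le(a^*-a)\Big(1-\frac b{a^*}\Big)\ \ \text{(KS)},\qquad 0<G\le(a^*-a)\Big(1-\frac ba\Big)\ \ \text{(PF)}. \tag{10}$$

*Step 2: $m=n+1$ is impossible.* By (8) and (3), we have $b\ge\beta$ and $a\le(r-1)\alpha+\tau$. If $m=n+1$, then $a^*\le a+\alpha$, and for both criteria (10) yields
$$\frac G{U(x)}\le f(\tau),\qquad\text{where }\ f(\theta)=\frac{\alpha}{1-\alpha+\theta}\Big(1-\frac\beta{d\alpha+\theta}\Big)\ \text{ for }\theta\ge0.$$
With $z=d\alpha+\theta$, we have $f'(\theta)\le0$ exactly when $\beta(1-\alpha+\theta)\le z(z-\beta)$.

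For KS this always holds, because $1-\alpha+\theta\le z$ and $z\ge2\beta$.

For PF we have $1-\alpha+\theta=z+\beta$, so it holds where $z\ge3\beta$. Where $z\le3\beta$,
$$f(\theta)=\frac\alpha z\cdot\frac{z-\beta}{z+\beta}\le\frac1{2(r-1)}\le\frac1r.$$

In both cases $f(\tau)\le\max\{1/r,f(0)\}$, which contradicts (5).

*Step 3: the items of $B$.* We now have $m\ge n+2$. Hence $n\le r-2$, and $b>\alpha$ by (8). Define
$$\rho=b\Big(1-\frac a{W_m}\Big)\ \ \text{(KS)},\qquad \rho=\frac{bs}a\ \ \text{(PF)}.$$
We claim that every set of items of $B$ with weight at least $\eta$ has weight at least $\rho$. Indeed, the other items of $B$ fit together with the $n+1$ lightest large items of $A$. The claim follows by applying (9) to this solution, since $\hat a\ge W_m$ and $W_{n+1}-a>s$.

For KS we have $W_m-a>2s$ and $W_m\le1$, so $\rho/b>2s>1/r$. For PF we have $\rho/b\ge s/(1-s)>1/r$. By (7) and (8),
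$$\rho>\alpha/r>2\tau\ge2\eta.$$

Call an item of $B$ *tiny* if it weighs less than $\eta$, and *regular* otherwise. Regular items weigh at least $\rho$. The tiny items weigh less than $\eta$ in total, since otherwise some set of them would have weight in $[\eta,2\eta)$, contrary to the claim.

Thus the tiny items of $B$ and the small items of $A$ together weigh less than $\tau$. Since $U^*>r\alpha+\tau$, the optimum contains at least $r+1$ other items. At least $r+1-m$ of these are regular items of $B$, so
$$W_m+(r+1-m)\rho\le1. \tag{11}$$
Put $w=W_m/m>s$. From $W_{n+1}\le(n+1)w$ and (8) we get
$$a<(n+1)w-s,\qquad b>1-(n+1)w>0. \tag{12}$$

*Step 4: conclusion for KS.* By (8), the regular items weigh more than $(r-n-1)\alpha$ in total. So there are at least $r-n$ of them, and $(r-n)\rho\le b$. Since $W_m-a>(m-n)s$ and $W_m\le m\alpha$, this gives
$$(r-n)(m-n)<\frac{m\alpha}s<\frac{m(r+1)}r\le m+1.$$
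Hence $(r-n)(m-n)\le m\le8$. As $r-n\ge m-n\ge2$, we must have $m=n+2$, and then $3(r-n)\le r+2$. With $c=r+1-m$, two cases remain:

- $c=1$ and $m=r\ge4$;
- $c=2$ and $m=r-1\in\{6,7\}$.

By (11) and (12),
$$1>\Phi(w),\qquad\text{where }\ \Phi(v)=mv+\frac cm\big(1-(m-1)v\big)\Big(1+\frac sv\Big).$$
For $v\ge s$ we have $s/v^2<r+1=m+c$. In both cases this gives
$$\Phi'(v)=m-\frac cm\Big(m-1+\frac s{v^2}\Big)>m-\frac{c(2m+c-1)}m>0.$$
Therefore $\Phi(s)<1$, that is,
$$s<\frac{m-2c}{m^2-2c(m-1)}.$$
For $c=1$ the right-hand side is $\kappa_r$. For $c=2$ it is $1/8<\kappa_7$ if $r=7$, and $3/25=\kappa_8$ if $r=8$. Thus $\ell(x)\le s<\kappa_r$.

*Step 5: conclusion for PF.* Put $i=r-1-n\ge1$. By (10), (8) and (6),
$$n\alpha+\tau>a>b>i\alpha+\beta>i\alpha+\tau.$$
So $n>i$, and in particular $n\ge2$ and $r\ge4$. Moreover,
$$G\le(m-n)\,\alpha\Big(1-\frac{i\alpha+\beta}{n\alpha+\tau}\Big)\le\frac{m-n}n\big((n-i)\alpha-(\beta-\tau)\big).$$

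Suppose $m\le r-1$. Then $2\le m-n\le i<n$ and $n+i=d\le6$. This forces $m-n=i=2$, $n\in\{3,4\}$ and $d\ge5$. Using $\tau<\beta/5$, we get
$$G\le\alpha-\frac{\beta-\tau}2<\alpha-\frac{2\beta}5<\alpha-\frac\beta d,$$
contrary to (6). Hence $m=r$.

Now (11) and (12) give
$$1>\Psi(w),\qquad\text{where }\ \Psi(v)=rv+s\,\frac{1-(n+1)v}{(n+1)v-s}.$$
For $v\ge s$, using $(1-s)/s<r$ and $n\ge2$,
$$\Psi'(v)=r-\frac{(n+1)s(1-s)}{((n+1)v-s)^2}\ge r-\frac{n+1}{n^2}\cdot\frac{1-s}s>0.$$
Therefore
$$1>\Psi(s)=(r-1)s+\frac{1-s}n\ge(r-1)s+\frac{1-s}{r-2},$$
which means $s<\pi_r$. For $r=4$ this contradicts $s>1/5=\pi_4$. For $r=6,7$ it proves the claim. It also does so for $r=5$ and $\alpha\ge2/11$, because $\pi_5=2/11=\psi(2/11)$.

Finally, let $r=5$ and $\alpha<2/11$. Then $n=3$. Put $b_0=1-4\alpha>3/11$. By (8) and (3), we have $b>b_0$, $a<3\alpha+\tau$ and $U(x)=3\alpha+\tau+b_0$. So (10) gives
$$\frac G{U(x)}\le\varphi(3\alpha+\tau),\qquad\text{where }\ \varphi(z)=\frac{2\alpha(z-b_0)}{z(z+b_0)}.$$
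The function $\varphi$ is increasing for $0<z\le(1+\sqrt2)b_0$. Let $t_0=\alpha-\psi(\alpha)$. Then
$$3\alpha+t_0=\alpha+\sqrt{2\alpha-7\alpha^2}\le\frac2{11}+\frac1{\sqrt7}<(1+\sqrt2)\,b_0.$$
If $\ell(x)>\psi(\alpha)$, then $\tau<t_0$. By (4) with $w=\alpha$,
$$\frac G{U(x)}<\varphi(3\alpha+t_0)=\frac{\psi(\alpha)}{1-\psi(\alpha)}.$$
This says $\ell(x)<\psi(\alpha)$, a contradiction. ∎

### 4.2 Separate item sets: three or more agents

A third agent with a very light item can block the optimum under all three criteria.

**Example 8.** Let $k\ge3$, $\alpha\le1$ and $\frac1{r+1}<w<\alpha$. Agent $A$ owns $r$ copies of weight $w$ and an item of weight $\varepsilon$. Agent $B$ owns one item of weight $1-rw$, and every other agent owns one item of weight $\varepsilon$. With $n=r-1$, all utilities in $x$ are positive, $U(x)=1-w+(k-1)\varepsilon$, and $U^*=1$.

In a solution with $r$ copies, some agent other than $A$ receives nothing. Hence $x$ is the MM and the KS solution. If $r\ge2$, such a solution at most doubles the utility of $A$, so $x$ also satisfies (1).

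**Example 9.** Fix $\alpha\in(1/2,1)$ and put
$$P=\Big\lceil\sqrt{k\alpha/(1-\alpha)}\Big\rceil,\qquad \gamma=\frac{1-\alpha}{k-P}.$$
For large $k$ we have $2\le P<k$ and $\alpha/P\ge\gamma$. Agent $A$ owns items of weights $\alpha$ and $\alpha/P$. One other agent owns an item of weight $\varepsilon$, and the remaining $k-2$ agents own one item of weight $\gamma$ each. Let $x$ contain all items except the one of weight $\alpha$. Then
$$U(x)=1-\alpha+\frac\alpha P+(P-2)\gamma+\varepsilon=1-\alpha+2\sqrt{\frac{\alpha(1-\alpha)}k}+O(1/k),$$
so $x$ is feasible for large $k$.

A solution containing the item of weight $\alpha$ has room for at most $k-P$ further items. Its sum in (1) is thus at most $P+(k-P)=k$, and $x$ is proportional fair. Also $U^*=\alpha+(k-P)\gamma=1$.

**Theorem 10.** *Consider FSSP with $k\ge3$ agents and separate items.*

1. *$\mathrm{PoF}_{MM}(\alpha)=\mathrm{PoF}_{KS}(\alpha)=\alpha$ for all $\alpha\le1$.*
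2. *$\mathrm{PoF}_{PF}(\alpha)=\alpha$ for $\alpha\le1/2$.*
3. *For fixed $\alpha\in(1/2,1)$ and $k\to\infty$,*
$$\mathrm{PoF}_{PF}(\alpha)=\alpha-2\sqrt{\alpha(1-\alpha)/k}+O(1/k),$$
*where the implied constant may depend on $\alpha$.*

*Proof.* The first two claims follow from Lemma 1 and Example 8 with $w\to\alpha$. Example 9 gives the lower bound in the third.

For the upper bound it suffices to consider a PF solution $x$ with $\ell(x)>1/2$. By Lemma 1, some agent $A$ has an unpacked item of weight $w\in(1/2,\alpha]$. Its utility $a$ is less than $1/2$. Put $P=\lceil w/a\rceil\ge2$. Applying (1) to this item alone gives $P\le k$.

Combine the item with the $k-P+1$ lightest bundles of the other agents. The sum in (1) would be $w/a+k-P+1>k$, so this combination is infeasible. These bundles therefore weigh more than $1-w$ in total, and each of the remaining $P-2$ bundles of other agents weighs at least $(1-w)/k$. Since $a\ge w/P$, the inequality of arithmetic and geometric means gives
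$$U(x)>1-w+\frac{(P-2)(1-w)}k+\frac wP\ge1-w+2\sqrt{\frac{w(1-w)}k}-\frac1k.$$
The last expression is decreasing in $w\in[1/2,1]$. Hence $\ell(x)\le s<\alpha-2\sqrt{\alpha(1-\alpha)/k}+1/k$. ∎

### 4.3 Shared item set

Now let $k\ge2$ and $\alpha\le1$ be arbitrary. Recall that $k$ divides $r+q$ and $0\le q<k$. Let $r^+$ be the smallest integer greater than $r$ that is not a multiple of $k$. Thus $r^+=r+2$ if $q=1$, and $r^+=r+1$ otherwise.

**Example 11.** Assume $q\ge1$ and $\beta>0$, and write $r+q=k(h+1)$. Choose an integer $M$ with $q\le M\le\min\{k-1,2q\}$. Take $r$ *heavy* items of weight $\alpha$ and $M+1$ *light* items of weight $t=\beta/M+\varepsilon<\alpha$.

The solution $x$ gives $h$ heavy items to each of $q+1$ agents and $h+1$ to each of the others, which makes $r-1$ in total. The light items go to $M+1$ distinct agents, including the first $q+1$. If $M\le2q-1$, we then split one light item into two, of weights $M\varepsilon$ and $t-M\varepsilon$, and leave both with the same agent. In either case there are at most $2q+1$ light items. The minimum utility in $x$ is $\mu=h\alpha+t$, and $U(x)\to1-\alpha+\beta/M<1$.

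*The value $\mu$ is optimal.* The light items weigh less than $\alpha+t$ in total. So in a solution of value at least $\mu$, every agent has at least $h$ heavy items. To exceed $\mu$, an agent with exactly $h$ heavy items needs two light items.

- If at most $r-1$ heavy items are packed, there are at least $q+1$ such agents, and there are too few light items.
- If all $r$ are packed, there are at least $q$ such agents, so at most one light item is omitted. The packed light items then weigh at least $Mt>\beta$, which is infeasible.

*The solution $x$ is Pareto efficient.* A dominating solution must pack all $r$ heavy items, and hence light weight at most $\beta<\alpha$. No agent can then have fewer heavy items than in $x$, so exactly one has more. At least $M$ agents still need light weight $t$ each, which is again infeasible.

Thus $x$ is a maximin solution. If $M\le2q-1$, then $U^*=r\alpha+Mt-M\varepsilon=1$, and the loss tends to $\alpha-\beta/M$. If $q=1$ and $k\ge3$, we may take $M=2$. Then $U^*\ge r\alpha+t\to1-\beta/2$, and the limiting loss is at least $(\alpha-\beta)/(1-\beta/2)$.

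For $M=q$, no solution with $r$ heavy items reaches $\mu$, since it would need light weight $qt>\beta$. So every maximin solution, and in particular every leximin solution, has loss at least $\ell(x)\to\alpha-\beta/q$.

**Theorem 12.** *For FSSP with shared items, any $k\ge2$ and any $\alpha\in(0,1]$, the prices $\mathrm{PoF}_{MM}(\alpha)=\mathrm{PoF}_{KS}(\alpha)$ and $\mathrm{PoF}_{LEX}(\alpha)$ are those of Table 2. In particular, for $k=2$ and every integer $i\ge1$,*
$$\mathrm{PoF}_{MM}(\alpha)=\max\Big\{\frac1{2i+1},\ 2i\alpha-1\Big\}\qquad\text{for }\ \frac1{2i+1}<\alpha\le\frac1{2i-1}.$$

*Proof.* MM and KS solutions coincide because all $\hat u_j$ are equal.

For $\beta>0$, Example 11 gives the nonconstant terms of the table as lower bounds. If $k$ does not divide an integer $r'$, the same example with $M=q$ and with the heavy weight increasing to $1/r'$ gives $\mathrm{PoF}_{LEX}(1/r')\ge1/r'$. Taking $r'=r$ covers the case $\beta=0$, $q\ge1$. Taking $r'=r^+$ gives the constant terms, by monotonicity.

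Every entry of the table is at least $\alpha/2$. Indeed, $1/r^+\ge1/(2r)$ unless $r=1$ and $k=2$, and in that case $\max\{1/3,2\alpha-1\}\ge\alpha/2$. For the upper bounds it therefore suffices to consider a maximin solution $x$ with
$$\ell(x)>\max\{1/r^+,\ \alpha/2\}.$$
Let $\mu$ be its minimum utility.

*Step 1: counting large items.* Let $x$ contain $n$ large items, let $x^*$ contain $m$, and let $v$ be the smallest weight of a large item. By Lemmas 1 and 2, $x$ contains all small items and the $n$ heaviest large items. Moreover, each agent holds small items of total weight less than $v-s\le\tau$. Hence $n+1\le m<1/s<r^+$.

Put $h=\lfloor n/k\rfloor$ and $K=k(h+1)$. Since $2h\le n\le r^+-2\le r$,
$$h\alpha\le\frac hr\le\frac{h+1}{r+2}<(h+1)s.$$
Call an agent *poor* if it holds at most $h$ large items in $x$. Poor agents exist because $n<K$. Each of them has utility less than $h\alpha+v-s<hs+v\le(h+1)v$. In particular,
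$$\mu<(h+1)v,\qquad \mu<h\alpha+\tau. \tag{13}$$
If $m\ge K$, we could give each agent $h+1$ large items of $x^*$ and exceed $\mu$. So $K-k<m<K$. Thus $k$ does not divide $m$, and $m<r^+$ implies $m\le r$.

*Step 2: a covering bound.* We claim that every solution $y$ with $m'$ large items, where $kh\le m'<K$, satisfies
$$U(y)<H(m'):=m'\alpha+\big(2(K-m')-1\big)\tau. \tag{14}$$
We redistribute the items of $y$ by the standard greedy rule of bin covering. Put $e=K-m'\in\{1,\dots,k\}$. Give $h+1$ large items to each of $k-e$ agents, who then exceed $\mu$ by (13). Give $h$ large items to each of the other $e$ agents. Serve the first $e-1$ of these in turn, adding small items until the current agent exceeds $\mu$ or the items run out. The last agent takes the remaining small items.

Each small item weighs less than $\tau$, so by (13) each of the first $e-1$ agents ends below $h\alpha+2\tau$. If the last agent receives no small item, it has at most $h\alpha$. Otherwise all other agents exceed $\mu$, so it has at most $\mu$. Either way it ends below $h\alpha+\tau$. Summing over the agents proves (14).

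The function $H$ is increasing because $\alpha>2\tau$. If $K\le r$, then $U(x)<H(K-1)\le1-\alpha+\tau$, contrary to (3). Hence $K-k<r<K$, which means $q\ge1$ and $K=r+q$. This settles the case $q=0$.

*Step 3: maximin solutions.* We have $U(x)<H(r-1)$ and $U^*<H(r)$. Step 1 also gives $U(x)<(r-1)\alpha+k\tau$. With (3), these inequalities become
$$\beta<2q\tau,\qquad U^*<r\alpha+(2q-1)\tau,\qquad \beta<(k-1)\tau. \tag{15}$$
Let $M=\min\{k-1,2q-1\}$. If $\tau\ge\beta/M$, then $\ell(x)\le s\le\alpha-\beta/M$, which is at most the claimed value.

Otherwise (15) forces $M=2q-1<k-1$ and $\frac\beta{2q}<\tau<\frac\beta{2q-1}$. It also gives
$$1-\ell(x)>\frac{1-\alpha+\tau}{r\alpha+(2q-1)\tau}.$$
The derivative of the right-hand side with respect to $\tau$ has the sign of $r\alpha-(2q-1)(1-\alpha)$.

- If $q=1$, then $k\ge3$ and the sign is positive. Evaluating at $\tau=\beta/2$ gives $\ell(x)<(\alpha-\beta)/(1-\beta/2)$.
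- If $q\ge2$, then $r\ge k-q\ge q+1\ge3$, so $\alpha\le1/3$ and the sign is negative. Evaluating at $\tau=\beta/(2q-1)$ gives $\ell(x)<\alpha-\beta/M$.

*Step 4: leximin solutions.* Let $x$ be leximin. We use the transfer argument familiar from leximin allocations with identical valuations (cf. [12]). Suppose an agent holds $h+1$ large items and one more item, and move that item to a poor agent. The donor keeps at least $(h+1)v$, so both agents end above the former utility of the recipient. This is a lexicographic improvement, which is impossible.

Hence every agent that is not poor holds exactly $h+1$ large items and nothing else. It follows that at most $K-n$ agents are poor, and only they hold small items. Thus
$$U(x)<n\alpha+(K-n)\tau\le(r-1)\alpha+(q+1)\tau.$$
By (3) we get $\beta<q\tau$, and so $\ell(x)\le s<\alpha-\beta/q$. ∎

By the last paragraph of Example 11, $\mathrm{PoF}_{LEX}(\alpha)$ is also the price obtained when the decision maker always selects a maximin solution of largest total utility.

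## 5 Conclusions

Together with the results of [11] for $\alpha>1/2$, Theorems 7 and 12 determine the Price of Fairness of the two-agent FSSP for every $\alpha$, all three criteria and both item models. With separate items and $\alpha\le1/9$, none of the criteria has a better worst case than Pareto efficiency alone. With shared items the price depends on $\lfloor1/\alpha\rfloor$ modulo $k$, and for $k\ge3$ it can also depend on how ties between maximin solutions are broken.

For $k\ge3$ one case is not determined exactly: proportional fairness with separate items and $1/2<\alpha<1$. Theorem 10 gives its asymptotics in $k$, and a formula for each fixed $k$ remains open.
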